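\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\innorm{\langle}{\rangle}

\title{Single-Timescale Actor-Critic Beyond $\epsilon^{-2}$,\\
Without Exploration Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the on-policy, single-timescale softmax actor-critic algorithm in finite
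discounted Markov Decision Processes (MDPs). Its known sample complexity for an
$\epsilon$-optimal policy is $O(\epsilon^{-3})$, or $O(\epsilon^{-2})$ once momentum
and a replay buffer are added. Both bounds rely on an exploration assumption that
fails near an optimal policy. Assuming only that the initial distribution has full
support, we prove that the \textbf{unmodified} algorithm has sample complexity
$\tilde O(\epsilon^{-3/2})$ on \textbf{every} MDP. For all rewards outside finitely
many hyperplanes, its last iterate needs only $\tilde O(\epsilon^{-1})$ samples, and
our rate is exact for the step size used. With the usual score-function form of the
actor step, $\tilde O(\epsilon^{-1})$ holds on every MDP. These bounds have
instance-dependent constants. We also prove an $\tilde O(\epsilon^{-2})$ bound that is
free of action gaps and polynomial in the gradient domination constant of earlier
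analyses. Up to a logarithm, this confirms a conjecture of Kumar, Agrawal, Ramponi,
Levy and Mannor.
\end{abstract}

\section{Introduction}

An actor-critic method \citep{KT99} maintains a policy together with an estimate of
its Q-value, and improves the policy using the estimate. In the single-timescale
version, each sample updates both, with proportional step sizes. This version is easy
to implement and hard to analyze, since the actor never waits for an accurate critic.

\citet{OG23} and \citet{CZ23} bounded the time this method needs to reach a stationary
point. For tabular softmax policies, \citet{K24} proved global convergence with sample
complexity $O(\epsilon^{-3})$, using step sizes of order $k^{-2/3}$. They conjectured
that an analysis of the critic's bias would give $O(\epsilon^{-2})$. That exponent has
since been reached by other algorithms. \citet{K26} add momentum and a buffer to the
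critic, and \citet{HC26} combine off-policy data with a natural-gradient or
policy-iteration actor.

The analysis of \citet{K24} needs two properties of the policies visited. The first is
\emph{sufficient exploration}, which forces every action to keep a probability bounded
away from zero. A run that converges to an optimal policy cannot have this property
(Proposition~\ref{prop:expl}). The second is a deterministic lower bound on the
probability of the optimal actions along the random trajectory. We remove both
requirements, and find that on a fixed MDP the algorithm is faster than
$\epsilon^{-2}$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Faster global convergence.} The algorithm of \citet{K24} has sample
complexity $\tilde O(\epsilon^{-1})$ on generic MDPs and $\tilde O(\epsilon^{-3/2})$
on all MDPs. Its score-function form attains $\tilde O(\epsilon^{-1})$ on all MDPs
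(Theorem~\ref{thm:main}). The step sizes do not depend on the rewards or transitions.
\item \textbf{The exact rate for general step sizes.} For non-summable, non-increasing
steps $\beta_k=o(1/\log k)$, the return converges almost surely to the optimum on every
MDP. On generic MDPs the sub-optimality is $\Theta(1/\sum_{l<k}\beta_l)$
(Theorem~\ref{thm:any}). Thus $k^{-1/3}$ is the true rate of the schedule $k^{-2/3}$,
and slower decay is better.
\item \textbf{A gap-free bound.} In terms of the gradient domination constant, the
sample complexity is $\tilde O(\epsilon^{-2})$ with polynomial constants, without
momentum, a buffer or sufficient exploration (Theorem~\ref{thm:free}).
\end{enumerate}

\subsection{Related works}

\paragraph{Softmax Policy Gradient.} With exact gradients, \citet{AKLM21} proved
asymptotic global convergence. We borrow their classification of actions by the sign of
a limiting advantage, and their use of the sum of the logits. \citet{Mei20} proved
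gradient domination and the rate $\Theta(1/k)$. \citet{Mei21} bounded the Hessian by
the gradient, and Lemma~\ref{lem:calc} contains an analogue for our Lyapunov function.
The constant in the $1/k$ rate can be exponentially large \citep{Li23}.

\paragraph{Stochastic Policy Gradient.} For bandits, \citet{Mei23} observed that the
noise shrinks together with the gradient. \citet{Lat26} proved polylogarithmic regret
with a step size inversely logarithmic in the horizon, using Freedman's inequality and
the potential $e^{-\theta}$. Our concentration argument and our logarithmic bound on
the logits are of the same kind. \citet{Rob25} proved convergence of REINFORCE in
finite-horizon MDPs. These works use unbiased gradient estimates, which a bootstrapped
critic does not supply.

\paragraph{Single-Timescale Actor-Critic.} Table~\ref{tab:rel} lists the closest
results. Balancing actor and critic errors through a small step-size ratio goes back to
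\citet{OG23} and \citet{CZ23}. Adding them into one Lyapunov function for global
convergence is the approach of \citet{K24}. \citet{HC26} already point out that the
exploration assumption fails in the tabular case. They avoid it with a fixed behavior
policy of full support, and they handle Markovian samples, which we do not.

\paragraph{Regularized Actor-Critic.} \citet{Lab26} and \citet{Chen26} obtain
$\tilde O(\epsilon^{-1})$ rates for regularized objectives. Our objective has no
regularizer, so nothing keeps the policy away from the boundary of the simplex.

\begin{table}[t]
\centering\small
\caption{Sample complexity for $\E[J^*-J^\pi]\le\epsilon$. Constants marked $\dagger$
depend on the action gaps of the MDP.}
\label{tab:rel}
\begin{tabular}{lllll}
\toprule
Work & Algorithm & Main requirement & Iterate & Complexity\\
\midrule
\citet{K24} & Algorithm~\ref{alg} & sufficient exploration & last & $O(\epsilon^{-3})$\\
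\citet{K26} & momentum, buffer & sufficient exploration & last & $O(\epsilon^{-2})$\\
\citet{HC26} & off-policy & exploring behavior policy & last & $\tilde O(\epsilon^{-2})$\\
\midrule
Theorem~\ref{thm:main}(a) & Algorithm~\ref{alg} & $\mu>0$, generic rewards & last & $\tilde O(\epsilon^{-1})^\dagger$\\
Theorem~\ref{thm:main}(b) & Algorithm~\ref{alg} & $\mu>0$ & random & $\tilde O(\epsilon^{-3/2})^\dagger$\\
Theorem~\ref{thm:main}(c) & score-function form & $\mu>0$ & random & $\tilde O(\epsilon^{-1})^\dagger$\\
Theorem~\ref{thm:free} & either form & $\mu>0$, gradient domination & last & $\tilde O(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

An MDP has finite sets $\St$ of states and $\A$ of actions, with $\abs\A\ge2$, a
transition kernel $P$, a reward $R$ with $\norm R_\infty\le1$, a discount
$\gamma\in[0,1)$ and an initial distribution $\mu$. Put $H=(1-\gamma)^{-1}$ and
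$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. A function of $s$ is also read as a function of
$(s,a)$. We write $\odot$ for the entrywise product and $\norm\cdot$ for the Euclidean
norm.

A policy $\pi$ induces a reward $R^\pi$, a transition matrix $P^\pi$ on states, and a
transition matrix $P_\pi$ on state-action pairs. Its value, Q-value, advantage, return
and occupation measure are
\begin{gather*}
v^\pi=(I-\gamma P^\pi)^{-1}R^\pi,\qquad Q^\pi=R+\gamma Pv^\pi,\qquad A^\pi=Q^\pi-v^\pi,\\
J^\pi=\mu^\top v^\pi,\qquad (d^\pi)^\top=(1-\gamma)\mu^\top(I-\gamma P^\pi)^{-1}.
\end{gather*}
Optimal quantities carry a star, and $\A^*(s)=\{a:A^*(s,a)=0\}$ is the set of optimal
actions. The letter $\sigma$ always denotes a deterministic policy. The performance
difference identity \citep{KL02} gives
\begin{equation}\label{eq:pd}
v^\sigma-v^\pi=(I-\gamma P^\sigma)^{-1}A^\pi(\cdot,\sigma(\cdot)),\qquad
J^*-J^\pi=H\sum_{s,a}d^\pi(s)\pi(a|s)\abs{A^*(s,a)}.
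\end{equation}
We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. For $\pi=\pi_\theta$,
the policy gradient is \citep{AKLM21}
\begin{equation}\label{eq:pg}
\frac{\partial J^{\pi}}{\partial\theta(s,a)}=H\,d^{\pi}(s)\,\pi(a|s)\,A^{\pi}(s,a).
\end{equation}

Call the MDP \emph{tie-free} if $A^\sigma(s,a)\ne0$ for all $\sigma$, $s$ and
$a\neq\sigma(s)$. A tie-free MDP has a unique optimal policy. For $a\ne\sigma(s)$, the
advantage $A^\sigma(s,a)$ is linear in $R$, with coefficient $1$ on $R(s,a)$. So for
any $P$ and $\gamma$, every reward outside finitely many hyperplanes gives a tie-free
MDP.

\section{Main Results}

Algorithm~\ref{alg} with $\chi=0$ is Algorithm 1 of \citet{K24}. With $\chi=1$, the
actor moves along the score $\nabla_\theta\log\pi_k(a_k|s_k)$. The two forms have the
same mean update. As in that paper, one sample means one draw in line 2.

\begin{algorithm}[H]
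\caption{Single-Timescale Actor-Critic}\label{alg}
\textbf{Input}: step sizes $\eta_k,\beta_k$; $\chi\in\{0,1\}$; $\theta_0$; $Q_0$ with
$\norm{Q_0}_\infty\le H$
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE With $\pi_k=\pi_{\theta_k}$, draw $s_k\sim d^{\pi_k}$, $a_k\sim\pi_k(\cdot|s_k)$,
$s_k'\sim P(\cdot|s_k,a_k)$, $a_k'\sim\pi_k(\cdot|s_k')$.
\STATE Actor: with $A_k(s,a)=Q_k(s,a)-\sum_{a'}\pi_k(a'|s)Q_k(s,a')$, set for all $a$
\[\theta_{k+1}(s_k,a)=\theta_k(s_k,a)+\eta_kH\,A_k(s_k,a_k)
\big(\mathbf 1\{a=a_k\}-\chi\,\pi_k(a|s_k)\big).\]
\STATE Critic: $Q_{k+1}(s_k,a_k)=(1-\beta_k)Q_k(s_k,a_k)
+\beta_k\big[R(s_k,a_k)+\gamma Q_k(s_k',a_k')\big]$.
\STATE Leave all other coordinates unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first record why sufficient exploration has to be given up.

\begin{proposition}\label{prop:expl}
Let $D^\pi=\operatorname{diag}(d^\pi(s)\pi(a|s))$. If $\pi$ satisfies the exploration
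condition $\innorm{x,D^\pi(I-\gamma P_\pi)x}\ge\lambda\norm x^2$ for all $x$, then
$J^*-J^\pi\ge\lambda H\norm{A^*}_1$.
\end{proposition}
\begin{proof}
Taking $x$ to be a coordinate vector gives $d^\pi(s)\pi(a|s)\ge\lambda$. Now use
\eqref{eq:pd}.
\end{proof}

Unless all policies are optimal, an $\epsilon$-optimal policy therefore has
$\lambda=O(\epsilon)$. We keep only the following condition, which \citet{K24} use to
bound the mismatch coefficient.

\begin{assumption}\label{ass}
$\mu_{\min}:=\min_s\mu(s)>0$.
\end{assumption}

Assumption~\ref{ass} is in force from now on. The steps $\beta_k\in(0,1]$ are
deterministic and non-increasing, and
\[\eta_k=(1-\gamma)\rho\,\beta_k\qquad\text{for a fixed }\rho\in(0,\rho_0].\]
The threshold $\rho_0\le1$, defined in \eqref{eq:rho}, is an inverse polynomial in
$\abs\St,\abs\A,H,\mu_{\min}^{-1}$. Write
\[\Delta_k=J^*-J^{\pi_k},\qquad T_k=\sum_{l<k}\beta_l.\]

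\begin{theorem}[Main Result]\label{thm:main}
Run Algorithm~\ref{alg} for $K\ge3$ iterations with $\beta_k\equiv\beta$. The following
hold, with implied constants depending only on the MDP, $\rho$ and $\theta_0$.
\begin{enumerate}
\item[(a)] If $\chi=0$, $\beta=\log^{-2}K$ and the MDP is tie-free, then
\[\E\Delta_K=\Theta\big(K^{-1}\log^2K\big).\]
\item[(b)] If $\chi=0$ and $\beta=(K\log K)^{-1/3}$, then on every MDP
\[\frac1K\sum_{k<K}\E\Delta_k=O\big(K^{-2/3}\log^{4/3}K\big).\]
\item[(c)] If $\chi=1$ and $\beta=\log^{-2}K$, then on every MDP
\[\frac1K\sum_{k<K}\E\Delta_k=O\big(K^{-1}\log^{3}K\big).\]
\end{enumerate}
In (b) and (c), if the optimal policy is unique, then also
$\E\Delta_K=\Theta(1/(\beta K))$.
\end{theorem}

The averages in (b) and (c) are the expected sub-optimality of a uniformly chosen
iterate. The next result does not need a horizon.

\begin{theorem}[General Step Sizes]\label{thm:any}
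Suppose $\beta_k\log k\to0$ and $T_k\to\infty$. On every MDP and for either $\chi$,
$\Delta_k\to0$ almost surely. If the MDP is tie-free, or if $\chi=1$ and the optimal
policy is unique, then there are deterministic $c,C>0$ such that almost surely
\[c\le\liminf_{k\to\infty}T_k\Delta_k\le\limsup_{k\to\infty}T_k\Delta_k\le C.\]
\end{theorem}

These rates do not contradict the minimax lower bound $\Omega(\epsilon^{-2})$
\citep{AMK13}, whose hard instances change with $\epsilon$. Our last result covers the
regime of small action gaps.

\begin{theorem}[Gap-Free Bound]\label{thm:free}
Let $K\ge3$, $\beta_k\equiv(K\log K)^{-1/2}$ and $\chi\in\{0,1\}$. For $\nu\in(0,1]$,
let $\Omega_\nu$ be the event that $\pi_k(\A^*(s)|s)\ge\nu$ for all $s$ and all
$k\le K$. Then
\[\E[\Delta_K\mathbf 1_{\Omega_\nu}]\le\frac{\kappa}{\nu^2}\sqrt{\frac{\log K}{K}},\]
where $\kappa$ is polynomial in $\abs\St,\abs\A,H,\mu_{\min}^{-1},\rho^{-1}$. Moreover,
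for every MDP, $\rho$ and $\theta_0$, there is a $\nu>0$ with
$\Pr(\Omega_\nu^c)=O(K^{-2})$.
\end{theorem}

The gradient domination hypothesis of \citet{K24} implies that $\Omega_\nu$ has
probability one, with $\nu$ equal to their constant $c$. The analysis has three
components.
\begin{enumerate}
\item \textbf{A Lyapunov function that discounts rare actions.} We weight the critic's
Bellman residual by the probability of sampling it. The resulting function decreases
without any exploration condition, and it has finitely many critical values.
\item \textbf{Cancelling the critic.} The coordinates $\theta(s,a)$ and $Q(s,a)$ drift
at the same sampling rate, so the error in $Q(s,a)$ cancels in $\theta+\rho Q$. This
lets us follow actions whose Q-values are badly out of date.
\item \textbf{Escaping plateaus.} A change of clock shows that the iterates leave every
sub-optimal critical value in bounded time.
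\end{enumerate}

\section{Convergence Analysis}

The iterates stay in $\mathcal X=\R^{\St\times\A}\times[-H,H]^{\St\times\A}$. For
$(\theta,Q)\in\mathcal X$, put $\pi=\pi_\theta$ and $d=d^\pi$, and define:
\begin{itemize}
\item $p(s,a)=d(s)\pi(a|s)$, the sampling probability, where $d(s)\ge(1-\gamma)\mu_{\min}$;
\item $v(s)=\sum_a\pi(a|s)Q(s,a)$ and $A=Q-v$, the critic's value and advantage;
\item $\delta=R+\gamma Pv-Q=R-(I-\gamma P_\pi)Q$, the Bellman residual;
\item $f=p\odot A$ and $h=p\odot\delta$, the mean updates, and
$G=(\norm f^2+\norm h^2)^{1/2}$.
\end{itemize}
A subscript $k$ means evaluation at $(\theta_k,Q_k)$, and $\E_k$ conditions on the
samples drawn before iteration $k$.

Constants may change from line to line. We write $\kappa$ for constants that are
polynomial in $\abs\St,\abs\A,H,\mu_{\min}^{-1}$. The positive constants $c,C$ may
depend on the MDP, $\rho$ and the number $\Lambda$ defined below. They never depend on
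$\theta_0$, on the step sizes, or on the parameters $\alpha,\bar\beta,n,K$.

In this notation the algorithm reads
\begin{equation}\label{eq:upd}
\theta_{k+1}=\theta_k+\rho\beta_k(f_k+\xi_k),\qquad Q_{k+1}=Q_k+\beta_k(h_k+\zeta_k).
\end{equation}
Here $\xi_k,\zeta_k$ are martingale differences bounded by $\kappa$. For either $\chi$,
both $\E_k\xi_k(s,a)^2$ and $\E_k\zeta_k(s,a)^2$ are at most $\kappa p_k(s,a)$.

\paragraph{The Lyapunov function.} Let $m^\top=\mathbf 1^\top(I-\gamma P_\pi)^{-1}$ and
\[W(\theta,Q)=J^*-J^\pi+F,\qquad F=\sum_{s,a}m(s,a)\,p(s,a)\,\delta(s,a)^2\ge0.\]
The factor $p$ discounts rarely sampled actions, and the factor $m$ makes the mean
critic step decrease $F$. All lemmas of this section are proved in the appendix.

\begin{lemma}[Lyapunov Drift]\label{lem:drift}
On $\mathcal X$, we have $\norm{\nabla W}\le\kappa G$ and
$\innorm{\nabla W,(\rho f,h)}\le-\frac\rho2G^2$.
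\end{lemma}

\begin{lemma}[Critical Values]\label{lem:crit}
If $\pi(\sigma(s)|s)\ge q>0$ for all $s$, then
\[\norm{v-v^\sigma}_\infty+\abs{W-(J^*-J^\sigma)}\le\kappa G/q.\]
In particular, if $\sigma$ picks a most likely action of $\pi$ at each state, the left
side is at most $\kappa_1G$, where $\kappa_1:=\kappa\abs\A$.
\end{lemma}

\paragraph{The good event.} Let $\mathcal V$ be the finite set of vectors $v^\sigma$.
Let $\Lambda\in(0,1]$ be any lower bound on all nonzero $\abs{A^\sigma(s,a)}$ and on all
sup-norm distances between distinct points of $\mathcal V$. Put
\[M_k(s)=\sum_a\theta_k(s,a),\qquad V_k(s)=\sum_ap_k(s,a)A_k(s,a)^2,\qquad
e^\sigma_k=Q_k-Q^\sigma.\]
Since $\sum_af(s,a)=0$, the logit sum $M_k(s)$ is a martingale. It is constant if
$\chi=1$.

For $\alpha\in(0,1]$ and $n<K\le\infty$, let $\Ev(n,K)$ be the event that
\begin{equation}\label{eq:good}
\Big\lvert\sum_{l=i}^{j-1}\beta_lX_l\Big\rvert\le\alpha+\alpha\sum_{l=i}^{j-1}\beta_l\omega_l
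\qquad\text{for all integers }n\le i<j\le K,
\end{equation}
for each of the following pairs $(X_l,\omega_l)$ and all $s,a,\sigma$:
\begin{enumerate}
\item[(E1)] $(\xi_l(s,a),\,p_l(s,a))$ and $(\zeta_l(s,a),\,p_l(s,a))$;
\item[(E2)] $(\innorm{\nabla W_l,(\rho\xi_l,\zeta_l)},\,G_l^2)$;
\item[(E3)] $(\rho\sum_a\xi_l(s,a),\,V_l(s))$;
\item[(E4)] $(e_l^\sigma(s,a)\zeta_l(s,a),\,p_l(s,a)e^\sigma_l(s,a)^2)$.
\end{enumerate}
Each pair satisfies $\E_lX_l=0$, $\abs{X_l}\le L$ and $\E_lX_l^2\le L^2\omega_l$, for a
common $L\in[1,\kappa]$. Lemma~\ref{lem:conc} and a union bound give
\begin{equation}\label{eq:prob}
\Pr(\Ev(n,K)^c)\le C\sum_{n\le i<K}\exp\big(-\alpha^2/(L^2\beta_i)\big).
\end{equation}

Lemmas~\ref{lem:few}--\ref{lem:final} are statements about a single sample path. They
hold on $\Ev(n,K)$ whenever $\beta_n\le\bar\beta$, where $\alpha$ and $\bar\beta$ are
small enough constants depending only on the MDP, $\rho$ and $\Lambda$.

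\paragraph{Plateaus.} The \emph{mass} of a set of indices is the sum of its $\beta_l$.
A \emph{plateau} is an interval of indices in $[n,K]$ on which
$G_l\le g:=\Lambda/(16\kappa_1)$. Take $\bar\beta$ so small that
$\norm{v_{l+1}-v_l}_\infty\le\Lambda/2$ for $l\ge n$. By Lemma~\ref{lem:crit}, the
most-likely-action policies at consecutive indices of a plateau have values less than
$\Lambda$ apart. Hence they all have the same value $v^\sigma$, which we call the
\emph{label} of the plateau. Throughout the plateau,
\begin{equation}\label{eq:label}
\norm{v_l-v^\sigma}_\infty+\abs{W_l-(J^*-J^\sigma)}\le\kappa_1G_l\le\Lambda/16.
\end{equation}
The next lemma is a quantitative form of a classical argument for Lyapunov functions
with few critical values \citep{Ben99}.

\begin{lemma}[Few Plateaus]\label{lem:few}
There are at most $\abs{\mathcal V}$ disjoint plateaus whose complement in $[n,K]$ has
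mass at most $C$. If one of them has label $v^*$, it contains all later indices of
$[n,K]$.
\end{lemma}

On a plateau with label $v^\sigma$, fix a state $s$. Call an action \emph{rising},
\emph{falling} or \emph{tied} if $A^\sigma(s,a)$ is positive, negative or zero. Let
\[N_{ij}(a)=\sum_{l=i}^{j-1}\beta_lp_l(s,a),\]
and let $N^+_{ij}$ and $N^-_{ij}$ be its sums over rising and over falling actions. Each
logit moves almost linearly in its own clock $N(a)$, even when $Q(s,a)$ is inaccurate.

\begin{lemma}[Logit Recursion]\label{lem:logit}
For $i\le j$ in a plateau with label $v^\sigma$, and for all $s,a$,
\[\big\lvert\theta_j(s,a)-\theta_i(s,a)-\rho A^\sigma(s,a)N_{ij}(a)\big\rvert
\le\tfrac14\rho\Lambda N_{ij}(a)+C.\]
\end{lemma}

The three parts of Theorem~\ref{thm:main} correspond to three ways of controlling the
logit sum.

\begin{lemma}[Logit Sum]\label{lem:sum}
The bound
\begin{equation}\label{eq:M}
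\abs{M_j(s)-M_i(s)}\le C+C\alpha(N^+_{ij}+N^-_{ij})
\qquad\text{for all $s$ and all $i\le j$ in a plateau}
\end{equation}
holds if the MDP is tie-free, and it holds if $\chi=1$. It also holds, outside an event
of probability at most $2\abs\St K^{-2}$, if $n=0$, $\beta_k\equiv\beta$,
$\beta^3K\log K\le1$ and $K$ is large enough.
\end{lemma}

\begin{lemma}[Escape]\label{lem:esc}
Let $I$ be a plateau with first index $i$ and label $v^\sigma\ne v^*$, and put
$b=1+\norm{\theta_i}_\infty$. There is a state $s$ such that
\[\inf_{j\in I}\min_a\theta_j(s,a)\ge-b-C\qquad\text{and}\qquad
\operatorname{mass}(I)\le\exp\Big(Cb+\sup_{j\in I}M_j(s)\Big).\]
If \eqref{eq:M} holds, then $\operatorname{mass}(I)\le e^{Cb}$.
\end{lemma}

\begin{lemma}[Optimal Plateau]\label{lem:final}
Suppose that \eqref{eq:M} holds and that $[k_*,K]$ is a plateau with label $v^*$. Put
$b=1+\norm{\theta_{k_*}}_\infty$.
\begin{enumerate}
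\item[(i)] If $K<\infty$, then $\sum_{l=k_*}^{K-1}\beta_l\Delta_l\le C(b+\log K)$.
\item[(ii)] If the optimal policy is unique, then for all $j>k_*$ in the plateau,
\[c\min\{e^{-2b},1/T_j\}\le\Delta_j\le C/(T_j-T_{k_*}).\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Delta_k\le2H$, we may take $K$ large. Set $n=0$. By \eqref{eq:prob} and
Lemma~\ref{lem:sum}, in each of the three cases $\Ev(0,K)$ and \eqref{eq:M} hold with
probability $1-O(K^{-2})$. The complement contributes $O(K^{-2})$ to each
$\E\Delta_k$, so we work on this event.

Consider the plateaus of Lemma~\ref{lem:few}. We always have
$\norm{\theta_i}_\infty\le\norm{\theta_0}_\infty+2HT_i$. By Lemma~\ref{lem:esc}, a
sub-optimal plateau starting at $i$ has mass at most
$\exp(C(1+\norm{\theta_0}_\infty+T_i))$. There are at most $\abs{\mathcal V}$ plateaus.
Induction over them gives a deterministic $C_*$, independent of $K$, such that
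\begin{equation}\label{eq:entry}
T_{l+1}+\norm{\theta_l}_\infty\le C_*\qquad
\text{for every $l\le K$ outside the optimal plateau.}
\end{equation}
As $\beta K\to\infty$, the optimal plateau $[k_*,K]$ exists for large $K$, and
$T_{k_*}$ and $\norm{\theta_{k_*}}_\infty$ are $O(1)$.

Lemma~\ref{lem:final}(i) now gives $\frac1K\sum_{k<K}\Delta_k=O(\log K/(\beta K))$,
which proves (b) and (c). If the optimal policy is unique, Lemma~\ref{lem:final}(ii)
gives $\Delta_K=\Theta(1/(\beta K))$. This proves (a) and the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Since $\beta_k\log k\to0$, the series in \eqref{eq:prob} converges for $K=\infty$. So
almost surely $\Ev(n,\infty)$ holds for some $n$ with $\beta_n\le\bar\beta$. As
$T_k\to\infty$, the last plateau of Lemma~\ref{lem:few} has infinite mass.

Suppose its label is not $v^*$, and take $s$ from Lemma~\ref{lem:esc}. Then $M_k(s)$ is
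bounded below. Almost surely, a martingale with bounded increments either has a finite
limit or is unbounded in both directions \citep[Theorem 4.3.1]{Dur19}. Hence $M_k(s)$ is
bounded above, and Lemma~\ref{lem:esc} makes the mass finite. This is a contradiction.

The label is therefore $v^*$, and \eqref{eq:label} gives
$\limsup_k\Delta_k\le\limsup_kW_k\le\Lambda/16$. Since $\Lambda$ may be taken
arbitrarily small, $\Delta_k\to0$ almost surely. For the rate, fix one $\Lambda$ and
apply Lemmas~\ref{lem:sum} and~\ref{lem:final}(ii).
\end{proof}

\paragraph{Removing the critic's noise.} A Taylor expansion of $W$ leaves an error of
order $\beta^2$ per step, and an error of this order is what leads to $\epsilon^{-3}$
in \citet{K24}. For Theorem~\ref{thm:free}, we reduce it to nearly $\beta^3$ by
evaluating $W$ at corrected iterates. The correction is similar in spirit to the
decoupling change of variables of \citet{KT04}. In the next lemma, its proof and the
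proof of Theorem~\ref{thm:free}, $\kappa$ may also depend polynomially on $\rho^{-1}$.

\begin{lemma}[Corrected Recursion]\label{lem:corr}
In the setting of Theorem~\ref{thm:free}, there are adapted
$(\bar\theta_k,\bar Q_k)\in\mathcal X$ and $z_k\ge0$ with the following properties. For
$k\le K$, $\norm{\bar\theta_k-\theta_k}_\infty\le1$ and
$\E z_k^4\le\kappa\beta^2\log^2K$. The values $\bar W_k,\bar G_k$ of $W,G$ at
$(\bar\theta_k,\bar Q_k)$ satisfy
\[\E_k\bar W_{k+1}\le\bar W_k-\tfrac\rho4\beta\bar G_k^2+\kappa\beta(z_k^4+\beta^2).\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\Omega^k$ be the event that the condition defining $\Omega_\nu$ holds up to time
$k$, and put $x_k=\E[\bar W_k\mathbf 1_{\Omega^k}]$. The policies $\pi_{\bar\theta_k}$
and $\pi_k$ agree entrywise within a factor $e^2$. On $\Omega^k$, we can thus apply
Lemma~\ref{lem:crit} with an optimal $\sigma$ and $q=\nu/(e^2\abs\A)$. It gives
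$\bar W_k\le\kappa\bar G_k/\nu$. The events $\Omega^k$ decrease and $W\ge0$, so
Lemma~\ref{lem:corr} and Jensen's inequality yield
\[x_{k+1}\le x_k-r_1x_k^2+r_2,\qquad r_1=\nu^2\beta/\kappa,\quad
r_2=\kappa\beta^3\log^2K.\]
Let $y=\sqrt{2r_2/r_1}$. If $x_k\ge y$, then $x_{k+1}\le x_k-r_1x_k^2/2$. If $x_k<y$,
then $x_{k+1}\le y+r_2$. So once the sequence is at most $y+r_2$, it stays so. If this
has not happened by time $K$, then $1/x_{k+1}\ge1/x_k+r_1/2$ for all $k<K$. In both
cases,
\[x_K\le\frac2{r_1K}+y+r_2\le\frac{\kappa}{\nu^2}\sqrt{\frac{\log K}K}.\]
By \eqref{eq:pd}, $\Delta_K\le\kappa(J^*-J^{\pi_{\bar\theta_K}})\le\kappa\bar W_K$. This
proves the bound.

For the last claim, $\beta^3K\log K\le1$, so \eqref{eq:entry} again holds with
probability $1-O(K^{-2})$. Before the optimal plateau, every action then has probability
at least $e^{-2C_*}/\abs\A$. On that plateau, a most likely action at each state is
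optimal. Take $\nu=e^{-2C_*}/\abs\A$.
\end{proof}

\section{Discussion}

On a generic MDP, actor-critic with one sample per iteration matches the $1/k$ rate of
exact softmax policy gradient, up to logarithms. The critic need not be accurate on all
actions for this. It suffices that its state values are accurate, and that each Q-value
is corrected at the rate at which the corresponding logit moves.

The results have limitations. The constants in Theorem~\ref{thm:main} can be very
large, since our proof loses one exponential per plateau. Given the lower bound of
\citet{Li23} for exact gradients, we do not expect polynomial constants. Our bounds in
expectation use a step size chosen from the horizon, while the horizon-free rate holds
almost surely. Theorem~\ref{thm:free} has one more logarithm than the rate that
\citet{K26} obtain with momentum. We also retain independent draws from the occupation
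measure.

\paragraph{Is the exponent $3/2$ necessary?} When $\chi=0$ and two actions are tied,
the critic's noise makes the logit sum wander. This is the only reason for the smaller
step size in Theorem~\ref{thm:main}(b), and we have not proved that the loss is
unavoidable. We also leave open whether the last iterate beats
$\tilde O(K^{-1/2})$ when there are several optimal policies.

\appendix

\section{Supporting Results}

\subsection{Concentration and Summation}

The following is a standard Freedman-type inequality.

\begin{lemma}\label{lem:conc}
Let $X_l$ be martingale differences with $\abs{X_l}\le L$ and
$\E_lX_l^2\le L^2\omega_l$, where $L\ge1$ and $\omega_l$ is determined before iteration
$l$. For every $i$, $r>0$ and $\alpha\in(0,1]$,
\[\Pr\Big(\exists j>i:\ \Big\lvert\sum_{l=i}^{j-1}\beta_lX_l\Big\rvert>
r+\alpha\sum_{l=i}^{j-1}\beta_l\omega_l\Big)\le2\exp\Big(-\frac{r\alpha}{L^2\beta_i}\Big).\]
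\end{lemma}
\begin{proof}
Let $\lambda=\alpha/(L^2\beta_i)$, so that $\abs{\lambda\beta_lX_l}\le1$ for $l\ge i$.
Since $e^x\le1+x+x^2$ on $[-1,1]$,
\[\E_le^{\pm\lambda\beta_lX_l}\le1+\lambda^2\beta_l^2L^2\omega_l\le
e^{\lambda\alpha\beta_l\omega_l}.\]
For each sign, $\exp(\lambda\sum_{l=i}^{j-1}\beta_l(\pm X_l-\alpha\omega_l))$ is thus a
nonnegative supermartingale in $j$ that starts at $1$. By the maximal inequality, it
ever exceeds $e^{\lambda r}$ with probability at most $e^{-\lambda r}$.
\end{proof}

We also use that, for any numbers $y_l\in[0,1]$ and any $c>0$,
\begin{equation}\label{eq:int}
\sum_ly_l\exp\Big(-c\sum_{t<l}y_t\Big)\le e^c\int_0^\infty e^{-cx}\,dx=\frac{e^c}c.
\end{equation}

\subsection{Bias and Smoothness}

For $y\in\R^{\St\times\A}$, define the linear maps
\[\Psi y=(I-\gamma P^\pi)^{-1}\Big(\frac{\sum_ay(s,a)}{d(s)}\Big)_{s\in\St},\qquad
By=y+p\odot(\gamma P\Psi y-\Psi y).\]
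Both depend on $\theta$ only. We have
$\sum_ah(s,a)/d(s)=(R^\pi+\gamma P^\pi v-v)(s)$ and
$A^\pi=A+\delta+\gamma P(v^\pi-v)-(v^\pi-v)$. Therefore
\begin{equation}\label{eq:bias}
v^\pi-v=\Psi h,\qquad p\odot A^\pi=f+Bh.
\end{equation}

\begin{lemma}\label{lem:calc}
On $\mathcal X$, the functions $v,\delta,m,f,h,\Psi,B,W$ and their derivatives of order
at most three are bounded by $\kappa$. Moreover,
\[F+\norm{\nabla_\theta F}\le\kappa\norm h,\qquad
\norm{\nabla W}+\norm{\nabla^2_{\theta\theta}W}+\norm{\nabla_\theta f}
+\norm{\nabla_\theta h}\le\kappa G.\]
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the algebra generated by the functions $\pi(a|s)$, $Q(s,a)$,
$1/d(s)$ and the entries of $(I-\gamma P^\pi)^{-1}$ and $(I-\gamma P_\pi)^{-1}$. It
contains the entries of all the listed functions. Each generator is bounded by
$\kappa$. The formulas
\[\frac{\partial\pi(a|s)}{\partial\theta(s,a')}=\pi(a|s)\big(\mathbf 1\{a=a'\}-\pi(a'|s)\big),
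\qquad\partial(X^{-1})=-X^{-1}(\partial X)X^{-1}\]
show that $\mathcal R$ is closed under differentiation, and that
$\partial_\theta p(s,a)\in p(s,a)\mathcal R$. Every expression in this proof is built
by a bounded number of products, derivatives and sums over $\St$ or $\A$, so all the
resulting bounds are polynomial. This proves the first claim.

Next, $F=\sum m\,\delta\,h$ and
$\partial_\theta F=\sum h\,(\delta\,\partial_\theta m+m\delta\,\partial_\theta p/p
+2m\,\partial_\theta\delta)$, with sums over $(s,a)$. This gives the bounds on $F$ and
$\nabla_\theta F$.

Let $\mathcal I\subset\mathcal R$ be the ideal generated by the entries of $f$ and $h$.
The nonzero $\theta$-derivatives of $v$ are
$\partial v(s)/\partial\theta(s,a)=f(s,a)/d(s)\in\mathcal I$. Hence
$\partial_\theta A$ and $\partial_\theta\delta$ have entries in $\mathcal I$, and so do
$\partial_\theta f$ and $\partial_\theta h$. Thus $\mathcal I$ is closed under
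$\partial_\theta$. By \eqref{eq:pg} and \eqref{eq:bias},
\begin{equation}\label{eq:gradW}
\nabla_\theta W=-H(f+Bh)+\nabla_\theta F,\qquad
\nabla_QW=-2(I-\gamma P_\pi)^\top(m\odot h).
\end{equation}
So the entries of $\nabla W$, and then of $\nabla^2_{\theta\theta}W$, lie in
$\mathcal I$. Each of these elements of $\mathcal I$ is a combination of entries of
$f,h$ with coefficients bounded by $\kappa$, and is therefore at most $\kappa G$ in
absolute value.
\end{proof}

Let $\kappa_2\ge1$ be a polynomial bound such that
$H\norm{Bh}+\norm{\nabla_\theta F}\le\kappa_2\norm h$ on $\mathcal X$, and
$2H\norm{By}_\infty\le\kappa_2\norm y_\infty$ for all $\theta,y$. We set
\begin{equation}\label{eq:rho}
\rho_0=\kappa_2^{-2}.
\end{equation}

\section{Deriving Recursions}

\subsection{Lyapunov Recursion}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The gradient bound is part of Lemma~\ref{lem:calc}. By definition,
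$\gamma m^\top P_\pi=m^\top-\mathbf 1^\top$. With squares taken entrywise, Jensen's
inequality gives
\[2\gamma\innorm{m\odot h,P_\pi h}\le\gamma m^\top h^2+\gamma m^\top P_\pi(h^2)
\le2m^\top h^2-\norm h^2.\]
By \eqref{eq:gradW}, this says $\innorm{\nabla_QW,h}\le-\norm h^2$. Again by
\eqref{eq:gradW}, and since $\rho\kappa_2^2\le1$,
\[\innorm{\nabla_\theta W,\rho f}\le-\rho\norm f^2+\rho\kappa_2\norm f\norm h
\le-\tfrac\rho2\norm f^2+\tfrac12\norm h^2.\]
Add the two inequalities and use $\rho\le1$.
\end{proof}

Take $\alpha\le\rho/4$. A second-order Taylor expansion along \eqref{eq:upd}, together
with Lemma~\ref{lem:drift} and (E2), shows that on $\Ev(n,K)$
\begin{equation}\label{eq:desc}
W_j\le W_i+\alpha-\sum_{l=i}^{j-1}\beta_l\Big(\frac\rho4G_l^2-\kappa\beta_l\Big),
\qquad n\le i\le j\le K.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
We have $p(s,\sigma(s))\ge(1-\gamma)\mu_{\min}q$. So \eqref{eq:bias} gives
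$\abs{A^\pi(s,\sigma(s))}\le\kappa G/q$, and \eqref{eq:pd} gives
$\norm{v^\sigma-v^\pi}_\infty\le\kappa G/q$. It remains to use
$\norm{v^\pi-v}_\infty\le\kappa G$, from \eqref{eq:bias}, and $0\le F\le\kappa G$.
\end{proof}

\subsection{Logit Recursion}

\begin{proof}[Proof of Lemma~\ref{lem:logit}]
We have $A+\delta=R+\gamma Pv-v$, which depends on $Q$ only through $v$. By
\eqref{eq:upd},
\[(\theta_{l+1}+\rho Q_{l+1})-(\theta_l+\rho Q_l)
=\rho\beta_l\big[p_l\odot(R+\gamma Pv_l-v_l)+\xi_l+\zeta_l\big].\]
By \eqref{eq:label}, $\norm{R+\gamma Pv_l-v_l-A^\sigma}_\infty\le\Lambda/8$. Sum over
$i\le l<j$, and use (E1) and $\norm{Q_j-Q_i}_\infty\le2H$. The left side of the claim
is then at most
\[\rho(\Lambda/8+2\alpha)N_{ij}(a)+\rho(2H+2\alpha).\]
Take $\alpha\le\Lambda/16$.
\end{proof}

Nonzero advantages have size at least $\Lambda$. So Lemma~\ref{lem:logit} implies
\begin{equation}\label{eq:three}
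\begin{aligned}
\theta_j(s,a)-\theta_i(s,a)&\ge cN_{ij}(a)-C&&\text{if $a$ is rising},\\
\theta_j(s,a)-\theta_i(s,a)&\le-cN_{ij}(a)+C&&\text{if $a$ is falling},\\
\abs{\theta_j(s,a)-\theta_i(s,a)}&\le CN_{ij}(a)+C&&\text{for every $a$}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
If $\chi=1$, then $M_k(s)$ is constant. In general,
$M_j(s)-M_i(s)=\sum_{l=i}^{j-1}\beta_lX_l$, with $X_l$ as in (E3). Since
$V_l(s)/d_l(s)$ is the variance of $Q_l(s,\cdot)$ under $\pi_l(\cdot|s)$,
\begin{equation}\label{eq:var}
V_l(s)\le\sum_ap_l(s,a)(Q_l(s,a)-x)^2\qquad\text{for every }x\in\R.
\end{equation}
If the MDP is tie-free, $\sigma(s)$ is the only tied action. Taking
$x=Q_l(s,\sigma(s))$ gives $\sum_l\beta_lV_l(s)\le4H^2(N^+_{ij}+N^-_{ij})$, and (E3)
yields \eqref{eq:M}.

In the remaining case, put $\alpha'=3L^2\beta\log K$. Then $\alpha'\le\alpha$ for large
$K$. Apply Lemma~\ref{lem:conc} with $r=1$ and $\alpha'$, and take a union bound over
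$i$ and $s$. Outside an event of probability at most $2\abs\St K^{-2}$,
\begin{equation}\label{eq:M2}
\abs{M_j(s)-M_i(s)}\le1+\alpha'\sum_{l=i}^{j-1}\beta V_l(s)
\qquad\text{for all $s$ and $i\le j\le K$}.
\end{equation}
Fix a tied action $a$, and write $e_l=e^\sigma_l(s,a)=Q_l(s,a)-v^\sigma(s)$. On the
plateau, $\delta_l(s,a)=-e_l+\gamma(P(v_l-v^\sigma))(s,a)$. Hence
$2e_l\delta_l(s,a)\le-e_l^2+\kappa_1^2G_l^2$ by \eqref{eq:label}, and
\[e_{l+1}^2\le e_l^2-\beta p_l(s,a)e_l^2+C\beta G_l^2+2\beta e_l\zeta_l(s,a)+C\beta^2.\]
Since $W$ is bounded, \eqref{eq:desc} gives $\sum_{l<K}\beta G_l^2\le C(1+\beta^2K)$.
Summing the last display, and using (E4) with $\alpha\le1/4$, we get
\[\sum_{l=i}^{j-1}\beta p_l(s,a)e_l^2\le C(1+\beta^2K).\]
Now \eqref{eq:var} with $x=v^\sigma(s)$ gives
$\sum_{l=i}^{j-1}\beta V_l(s)\le C(N^+_{ij}+N^-_{ij}+1+\beta^2K)$. Insert this in
\eqref{eq:M2}, and use $\alpha'\beta^2K\le3L^2$.
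\end{proof}

\subsection{Corrected Recursion}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $\bar Q_0=Q_0$, and define
\[\bar Q_{k+1}=\bar Q_k+\beta h(\theta_k,\bar Q_k),\qquad U_k=Q_k-\bar Q_k,\qquad
\bar\theta_k=\theta_k+\rho B(\theta_k)U_k,\qquad z_k=\norm{U_k}.\]
Each entry of $\bar Q_{k+1}$ is a convex combination of numbers in $[-H,H]$. So
$(\bar\theta_k,\bar Q_k)\in\mathcal X$ and $\norm{U_k}_\infty\le2H$. By \eqref{eq:rho},
$\norm{\bar\theta_k-\theta_k}_\infty\le1$.

\emph{Size of $U_k$.} We separate the noise as in \citet{Tsi94}. With entrywise
products and $U_0=Y_0=0$, the first equation below holds and the second defines $Y_k$:
\[U_{k+1}=(1-\beta p_k)U_k+\beta p_k\,\gamma P_{\pi_k}U_k+\beta\zeta_k,\qquad
Y_{k+1}=(1-\beta p_k)Y_k+\beta\zeta_k.\]
Put $\alpha_1=L\sqrt{3\beta\log K}$. We claim that
$\max_{k\le K}\norm{U_k}_\infty\le3H\alpha_1$ with probability at least
$1-2\abs\St\abs\A K^{-2}$. This is trivial if $\alpha_1>1$. Otherwise, by
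Lemma~\ref{lem:conc}, with that probability all pairs $(\zeta_l(s,a),p_l(s,a))$ satisfy
\eqref{eq:good} with $n=0$ and $\alpha_1$ in place of $\alpha$.

Fix a coordinate and suppose $Y_j>\alpha_1$. Let $i<j$ be the last index with
$Y_i\le\alpha_1$. Then
\[Y_j=(1-\beta p_i)Y_i-\sum_{i<l<j}\beta p_lY_l+\sum_{i\le l<j}\beta\zeta_l
\le2\alpha_1+\alpha_1\beta p_i\le3\alpha_1.\]
By symmetry, $\norm{Y_j}_\infty\le3\alpha_1$ for all $j\le K$. Each entry of
$U_{k+1}-Y_{k+1}$ is a convex combination of the corresponding entries of $U_k-Y_k$ and
$\gamma P_{\pi_k}U_k$. Since $1+\gamma H=H$, induction gives
$\norm{U_k-Y_k}_\infty\le3\gamma H\alpha_1$ and $\norm{U_k}_\infty\le3H\alpha_1$. This
proves the claim. Hence
$\E z_k^4\le\kappa(\alpha_1^4+K^{-2})\le\kappa\beta^2\log^2K$.

\emph{Drift of the corrected iterate.} Write $\bar x_k=(\bar\theta_k,\bar Q_k)$, and
let $O(\cdot)$ hide a factor $\kappa$. We have
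\[\bar\theta_{k+1}-\bar\theta_k=\big[\theta_{k+1}-\theta_k+\rho B(\theta_k)(U_{k+1}-U_k)\big]
+\rho\big(B(\theta_{k+1})-B(\theta_k)\big)U_{k+1}.\]
By \eqref{eq:bias}, $f+Bh$ does not depend on $Q$. The conditional mean of the bracket
is therefore
\[\rho\beta\big[f_k+B(\theta_k)h_k-B(\theta_k)h(\theta_k,\bar Q_k)\big]
=\rho\beta f(\theta_k,\bar Q_k).\]
The other term equals $\rho\,\nabla B(\theta_k)[\theta_{k+1}-\theta_k]\,U_k+O(\beta^2)$.
Its conditional mean is $O(\beta\norm{f_k}z_k+\beta^2)$, and
$\norm{f_k}\le\bar G_k+\kappa z_k$. Expanding in $\theta$ around $\bar x_k$,
Lemma~\ref{lem:calc} gives
\[(f,h)(\theta_k,\bar Q_k)=(f,h)(\bar x_k)+O(\bar G_kz_k+z_k^2).\]
Altogether,
\begin{gather*}
\E_k[\bar x_{k+1}-\bar x_k]=\beta\,(\rho f,h)(\bar x_k)
+O\big(\beta(\bar G_kz_k+z_k^2+\beta)\big),\\
\norm{\bar x_{k+1}-\bar x_k}\le\kappa\beta,\qquad
\norm{\bar Q_{k+1}-\bar Q_k}\le\kappa\beta(\bar G_k+z_k^2).
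\end{gather*}

Now expand $W$ around $\bar x_k$. By Lemma~\ref{lem:calc}, the $\theta\theta$ part of
the quadratic term is $O(\beta^2\bar G_k)$. The rest of the quadratic term is
$O(\beta\norm{\bar Q_{k+1}-\bar Q_k})$, and the remainder is $O(\beta^3)$. Applying
Lemma~\ref{lem:drift} to the linear term,
\[\E_k\bar W_{k+1}\le\bar W_k-\tfrac\rho2\beta\bar G_k^2
+\kappa\beta\big(\bar G_k^2z_k+\bar G_kz_k^2+\bar G_k\beta+\beta z_k^2+\beta^2\big).\]
Since $\bar G_k\le\kappa$, we have $\bar G_k^2z_k\le\kappa\bar G_k^{3/2}z_k$. By Young's
inequality, the last term is at most
$\frac\rho4\beta\bar G_k^2+\kappa\beta(z_k^4+\beta^2)$.
\end{proof}

\section{Solving Recursions}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $g'\le g/2$ be a constant fixed below, and call $l$ \emph{quiet} if $G_l\le g'$.
Take $\bar\beta$ so small that $\kappa\bar\beta\le\rho g'^2/8$ in \eqref{eq:desc}. If
$[i,j)$ contains no quiet index, then
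\begin{equation}\label{eq:loud}
W_j\le W_i+\alpha-\frac\rho8\sum_{l=i}^{j-1}\beta_lG_l^2.
\end{equation}
Since $W$ is bounded, an interval without quiet indices has mass at most $C/g'^2$.

Within $[n,K]$, let $i_1$ be the first quiet index. Let $j_r$ be the first index after
$i_r$ with $G_{j_r}>g$, and let $i_{r+1}$ be the first quiet index after $j_r$. Stop
when one of these does not exist. The $r$-th plateau is $[i_r,j_r)$, or $[i_r,K]$ if
$j_r$ does not exist. Let $w_r=J^*-J^\sigma$, where $v^\sigma$ is its label.

Suppose that $j_r$ exists, and let $t\ge i_r$ be the last quiet index before it. By
\eqref{eq:label}, $W_{t+1}\le w_r+\kappa_1g'+C\bar\beta$. Let $t'\ge t$ be the last
index before $j_r$ with $G_{t'}\le g/2$. By Lemma~\ref{lem:calc},
$\abs{G_{l+1}-G_l}\le C\beta_l$. So for small $\bar\beta$, the indices strictly between
$t'$ and $j_r$ have mass at least $cg$, and $G_l>g/2$ on them. Applying \eqref{eq:loud}
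to $[t+1,j_r)$ gives
\[W_{j_r}\le w_r+\kappa_1g'+C\bar\beta+\alpha-c_1g^3,\]
where $c_1>0$ and $C$ do not depend on $g'$. Fix $g'$ with $\kappa_1g'\le c_1g^3/4$.
Then take $\alpha,\bar\beta$ with $2\alpha+C\bar\beta<c_1g^3/2$. We obtain
\[W_{j_r}+\alpha+\kappa_1g'<w_r.\]

Since $W\ge0$, this forces $w_r>0$. So $j_r$ cannot exist when the label is $v^*$. If
$i_{r+1}$ exists, then \eqref{eq:label} and \eqref{eq:loud} give
\[w_{r+1}\le W_{i_{r+1}}+\kappa_1g'\le W_{j_r}+\alpha+\kappa_1g'<w_r.\]
Thus no label occurs twice. The complement of the plateaus consists of at most
$\abs{\mathcal V}+1$ intervals without quiet indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:esc}]
Since $v^\sigma\ne v^*$, it violates the Bellman optimality equation. So some state $s$
has a rising action $a^+$. Drop $s$ from the notation, and put
$Z_l=\sum_ae^{\theta_l(a)}$ and $\tau_l=\beta_ld_l(s)/Z_l$. The increments $\tau_l$
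form a clock common to all actions, in the sense that
\[\beta_lp_l(a)=\tau_l\,e^{\theta_l(a)}\qquad\text{for every }a.\]

\emph{The common clock is bounded.} By \eqref{eq:three},
$\theta_l(a^+)\ge-b-C+cN_{il}(a^+)$ for $l\in I$. With \eqref{eq:int}, this gives
\begin{equation}\label{eq:tau}
\sum_{l\in I}\tau_l\le Ce^b\sum_{l\in I}\beta_lp_l(a^+)e^{-cN_{il}(a^+)}\le Ce^b.
\end{equation}

\emph{No logit falls far.} Fix $a$ and $j\in I$. Let $t$ be the last index in $[i,j]$
with $\theta_t(a)\ge-b$. It exists because $\theta_i(a)\ge-b$. For $t<l<j$, we have
$\beta_lp_l(a)\le e^{-b}\tau_l$. Hence $N_{tj}(a)\le1+C$ by \eqref{eq:tau}, and
\eqref{eq:three} gives
\begin{equation}\label{eq:low}
\theta_j(a)\ge-b-C.
\end{equation}

\emph{The mass is bounded.} Let $\bar M=\sup_{j\in I}M_j$, and note that
$\bar M\ge-\abs\A b$. By \eqref{eq:low}, every logit at $s$ is at most $\bar M+Cb$ on
$I$. So $Z_l\le e^{\bar M+Cb}$. Since $\beta_l\le CZ_l\tau_l$, \eqref{eq:tau} gives
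$\operatorname{mass}(I)\le e^{\bar M+Cb}$.

Finally, assume \eqref{eq:M}. For falling actions, \eqref{eq:three} and \eqref{eq:low}
give $N^-_{ij}\le Cb$. Using \eqref{eq:three} for the rising actions and \eqref{eq:low}
for all others,
\[cN^+_{ij}-Cb\le M_j-M_i\le C+C\alpha(N^+_{ij}+N^-_{ij}).\]
For small $\alpha$, this gives $N^+_{ij}\le Cb$, and then $M_j\le Cb$. Hence
$\bar M\le Cb$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:final}]
With label $v^*$, no action is rising, and the falling actions are the sub-optimal ones.
Put $u_l(s)=1-\pi_l(\A^*(s)|s)$. By \eqref{eq:pd},
\begin{equation}\label{eq:u}
c\sum_su_l(s)\le\Delta_l\le C\sum_su_l(s).
\end{equation}
Fix $s$ and drop it from the notation. Then $N^-_{ij}=\sum_{l=i}^{j-1}\beta_ld_lu_l$,
with $c\le d_l\le1$.

(i) Write $N=N^-_{k_*K}$, and let $a$ be falling. If $\pi_l(a)<1/K$ throughout
$[k_*,K)$, then $N_{k_*K}(a)\le1$. Otherwise, let $t$ be the last index there with
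$\pi_t(a)\ge1/K$. Then $N_{k_*K}(a)\le N_{k_*t}(a)+2$. Since
$\log\sum_{a'}e^{\theta_t(a')}\ge M_t/\abs\A$, \eqref{eq:M} gives
\[\theta_t(a)\ge-\log K+M_t/\abs\A\ge-\log K-Cb-C\alpha N.\]
By \eqref{eq:three}, we conclude in both cases that
$N_{k_*K}(a)\le C(b+\log K)+C\alpha N$. Sum over falling $a$ and take $\alpha$ small to
get $N\le C(b+\log K)$. Summing over $s$ and using \eqref{eq:u} proves (i).

(ii) The optimal action $a^*$ is now the only tied action. For $i\le j$ in the plateau,
\[\theta_j(a^*)-\theta_i(a^*)=M_j-M_i-\sum_{a\ne a^*}\big(\theta_j(a)-\theta_i(a)\big).\]
By \eqref{eq:M} and \eqref{eq:three}, for small $\alpha$ this lies in
$[cN^-_{ij}-C,\,CN^-_{ij}+C]$. The increment of every other logit lies in
$[-CN^-_{ij}-C,\,C]$. Also, $a^*$ is a most likely action throughout the plateau, so
\[u_l\le\sum_{a\ne a^*}e^{\theta_l(a)-\theta_l(a^*)}\le\abs\A\,u_l.\]
Combining these bounds,
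\begin{equation}\label{eq:two}
c\,u_i\,e^{-CN^-_{ij}}\le u_j\le C\,u_i\,e^{-cN^-_{ij}}.
\end{equation}

Multiply the upper bound by $\beta_id_i$ and sum over $k_*\le i<j$. By \eqref{eq:int},
with the indices in reverse order,
\[c\,(T_j-T_{k_*})\,u_j\le C\sum_{i=k_*}^{j-1}\beta_id_iu_i\,e^{-cN^-_{ij}}\le C.\]

For the lower bound, suppose first that $N^-_{k_*j}<1$. Then \eqref{eq:two} gives
$u_j\ge cu_{k_*}\ge ce^{-2b}$. Otherwise, let $i$ be the largest index with
$N^-_{ij}\ge1$. For $i\le l<j$ we have $N^-_{lj}\le2$, so $u_l\le Cu_j$ by
\eqref{eq:two}. Hence $1\le N^-_{ij}\le Cu_jT_j$. Together with \eqref{eq:u}, these
bounds prove (ii).
\end{proof}

\end{document}
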